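# AN EDGEWORTH EXPANSION FOR THE LENGTH OF THE SHORTH FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical half-length of the $\eta$-shorth interval in an equispaced regression model whose errors are i.i.d. with a finite third moment. The regression function is positive and Lipschitz, its shorth is unique, interior and nondegenerate, and its derivative is Hölder of order $s\in(0,1]$ near the endpoints of the shorth. We obtain an Edgeworth expansion with terms of orders $n^{-1/6}$ and $n^{-1/3}$ and a remainder $O(n^{-1/6-s/3})$ that cannot be improved. For $s=1$ the remainder is $O(n^{-1/2})$, with no logarithmic factor. Under four moments, a bootstrap whose bandwidth depends on $s$ estimates the distribution of the half-length at the minimax rate $n^{-1/6-s/(2s+3)}$. Under three moments, interlaced subsamples give confidence bounds that need no smoothing parameter and have coverage error $O(n^{-1/6-s/3})$.

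**Mathematics Subject Classification.** 60F05, 62E20, 62G08, 62G09.

**Keywords and phrases.** Bootstrap, Brownian motion with parabolic drift, Edgeworth expansion, jackknife, shorth.

## 1. Introduction

The daily peak of a pollutant can be described as the shortest period that accounts for a given fraction $\eta$ of the daily total. Durot and Thiébot [6] used this description to validate air pollution data, and they developed the corresponding asymptotic theory in [7]. In their simulations, inference on the centre of the peak worked well, whereas inference on its length did not. This paper determines how accurate the approximations for the length are as the sample grows, and how they can be corrected.

For an i.i.d. sample, the shorth goes back to Andrews *et al.* [1]. Kim and Pollard [14] derived the cube root asymptotics of its centre, and Grübel [10] proved that its length is asymptotically Gaussian. Einmahl and Mason [8] extended the latter result to generalized quantiles, and Radchenko [18] treated the shorth within a general theory of mixed rates.

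We work in the model of [7],
$$y_i=f(i/n)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
where the errors are i.i.d., centred and of variance $\sigma^2$. For a fixed $\eta\in(0,1)$, the shorth $[\mu_0-r_0,\mu_0+r_0]$ is the shortest interval carrying a fraction $\eta$ of $\int_0^1f$. With $W$ a standard two-sided Brownian motion, put
$$\tau=\operatorname*{argmax}_{t\in\mathbb R}\{W(t)-t^2\},\qquad \mathcal M=\max_{t\in\mathbb R}\{W(t)-t^2\}.$$
Theorem 2.1 of [7] assumes that $f'$ is Hölder and that the errors have more than three moments. It states that the empirical centre $\mu_n$ converges at rate $n^{1/3}$ to a multiple of $\tau$, and the empirical half-length $r_n$ at rate $n^{1/2}$ to a Gaussian law. Theorem 2.2 of [7] states that a bootstrap is consistent. Neither gives an error bound.

We refine both statements about $r_n$, assuming three moments and a Hölder condition of order $s$ near the endpoints. We give a uniform expansion of the distribution of $r_n$ with the optimal remainder $O(n^{-1/6-s/3})$. It shows that the Gaussian approximation has an error of exact order $n^{-1/6}$. Under four moments, we then show that a suitably calibrated bootstrap has error $n^{-1/6-s/(2s+3)}$, and that no estimator of the distribution does better in the minimax sense. Finally, we construct bandwidth-free confidence bounds with the still smaller coverage error $O(n^{-1/6-s/3})$. For the centre we prove only a first order result, namely joint convergence with $r_n$.

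The closest earlier work concerns maxima of processes with a curved mean. It is known that $\mathbb E\mathcal M$ gives the second order term of such maxima; see Smith [21], Daniels and Skyrme [5], and the account in Janson *et al.* [12]. For a Brownian motion with a smooth, sharply curved drift, Barbour [2] obtained a corrected Gaussian approximation with error of order $n^{-1/2}\log n$. The form of our expansion is the one that this literature suggests. What we add is a proof for the shorth, with non-Gaussian errors having only three moments, and without the logarithm. Higher order results in cube root problems, such as Han and Kato [11] and [22], concern Chernoff-type limits, that is, the location of a maximum. So does the bootstrap of Cattaneo *et al.* [4]. The length of the shorth is instead governed by the value of a maximum.

The strong approximation used in [7] is too coarse for our purpose. We use Lindeberg's replacement method together with the boundary crossing theorem of Nagaev [16] and Sakhanenko [19]; see Keener [13] for related corrections to Brownian approximations. Our confidence bounds adapt the half-sample correction of Quenouille [17], the generalized jackknife [20] and Richardson extrapolation [3].

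Section 2 contains the expansion and the results on the bootstrap. The confidence bounds are constructed in Section 3, and all proofs are in Section 4.

## 2. Statement of the main results

### 2.1. The estimators

Let $F(t)=\int_0^tf$, $S_j=y_1+\dots+y_j$ and $F_n(t)=S_{\lfloor nt\rfloor}/n$. For $H:[0,1]\to\mathbb R$ with $H(0)=0$, set
$$r_H=\inf\Big\{r\ge0:\ \sup_{r\le\mu\le1-r}\{H(\mu+r)-H(\mu-r)\}\ge\eta H(1)\Big\}.$$
As in [7], $r_n=r_{F_n}$, and $\mu_n$ is the smallest maximizer of $F_n(\mu+r_n)-F_n(\mu-r_n)$.

Fix $s\in(0,1]$ and $B>1$. We write $f\in\mathcal F(s,B)$ if the following conditions hold.

* **(F1)** $1/B\le f\le B$, and $f$ is Lipschitz with constant $B$.
* **(F2)** Some $[a,b]\subset[1/B,1-1/B]$ satisfies $F(b)-F(a)=\eta F(1)$ and
$$F(t+b-a)-F(t)\le\eta F(1)-(t-a)^2/B,\qquad 0\le t\le1-(b-a).$$
* **(F3)** On each of $[a-1/B,a+1/B]$ and $[b-1/B,b+1/B]$, $f$ is differentiable and $|f'(t)-f'(t')|\le B|t-t'|^s$.

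We write $\mathcal E(B)$ for the set of centred error laws with $\sigma\ge1/B$ and $\mathbb E|\varepsilon_1|^3\le B$.

The hypotheses of [7, Theorem 2.1] imply these conditions for some $s$ and $B$. Indeed, (F2) follows from uniqueness of the shorth, compactness and $f'(a)>f'(b)$.

Under (F1)–(F3) the shorth is $[a,b]$, and we have
$$\lambda:=f(a)=f(b),\qquad c_f:=f'(a)-f'(b)\ge2/B.$$
Define
$$v=\eta^2+2r_0(1-2\eta),\qquad C_r=\frac{\sigma\sqrt v}{2\lambda},\qquad C_\mu=2\Big(\frac\sigma{c_f}\Big)^{2/3},$$
$$\beta_n=(2C_\mu/v)^{1/2}\,n^{-1/6},\qquad \rho_n=n^{-1/6-s/3}.$$

### 2.2. Asymptotic distributions

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. Put
$$\nu_1=\mathbb E\mathcal M,\qquad \nu_2=\mathbb E\mathcal M^2-\mathbb E|\tau|,$$
$$\Psi(x;\beta)=\Phi(x)+\nu_1\beta\,\phi(x)-\tfrac12\nu_2\beta^2x\,\phi(x).$$
By [12], $\nu_1\approx0.7907$.

**Theorem 2.1.** *Assume model (1.1), with $f\in\mathcal F(s,B)$ and an error law in $\mathcal E(B)$.*

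*(i) There is a constant $C$, depending only on $s$, $B$ and $\eta$, such that for all $n$,*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\big(\sqrt n(r_n-r_0)/C_r\le x\big)-\Psi(x;\beta_n)\Big|\le C\rho_n. \tag{2.1}$$

*(ii) For a fixed $f$ and a fixed error law, the pair $\big(n^{1/3}(\mu_n-\mu_0)/C_\mu,\ \sqrt n(r_n-r_0)/C_r\big)$ converges in distribution to $\tau$ and an independent standard Gaussian variable.*

*(iii) For each $s$ there is an $f$, in $\mathcal F(s,B)$ for $B$ large enough, such that the left side of (2.1) is at least $c\rho_n$ for some $c>0$ and all large $n$. If $s=1$, this holds for every $f$ in the class, and with any continuous function of $x$ in place of $\Psi$.*

In particular,
$$\sup_x\big|\mathbb P(\sqrt n(r_n-r_0)/C_r\le x)-\Phi(x)\big|\sim\nu_1\beta_n/\sqrt{2\pi}.$$
Thus $r_n$ tends to be too small, and one-sided Gaussian confidence bounds have a coverage error of exact order $n^{-1/6}$ even when $C_r$ is known. No Cramér condition is needed, and $\Psi(\cdot\,;\beta_n)$ depends on the error law only through $\sigma$.

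### 2.3. Accuracy of the bootstrap

Let $K$ be a symmetric $C^\infty$ probability density supported by $[-1,1]$, and let $h_n=n^{-1/(2s+3)}$. Put $\bar y(t)=y_i$ on $((i-1)/n,i/n]$, and extend $\bar y$ by reflection at $0$ and $1$. Define
$$g_n(t)=\frac1{h_n}\int K\Big(\frac{t-x}{h_n}\Big)\bar y(x)\,dx,\qquad G_n(t)=\int_0^tg_n.$$
The bootstrap observations are $y_i^*=g_n(i/n)+\varepsilon_i^*$. Given the data, the $\varepsilon_i^*$ are i.i.d. and centred, with standard deviation $\sigma^*$. Let $r_n^*$ be the half-length computed from the $y_i^*$. This is the scheme of [7], with a different treatment of the boundary and with $G_n$ normalized to vanish at $0$. Write
$$H_n(x)=\mathbb P\big(\sqrt n(r_n-r_0)\le x\big),\qquad H_n^*(x)=\mathbb P^*\big(\sqrt n(r_n^*-r_{G_n})\le x\big),$$
where $\mathbb P^*$ denotes probability given the data.

**Theorem 2.2.** *(i) Let $f\in\mathcal F(s,B)$ and let the error law be in $\mathcal E(B)$; both may depend on $n$. Assume that, for some fixed $B^*$, the conditional law of $\varepsilon_1^*$ is in $\mathcal E(B^*)$ with probability tending to one. Then*
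$$\|H_n^*-H_n\|_\infty=O_{\mathbb P}\big(n^{-1/6-s/(2s+3)}+|\sigma^*-\sigma|\big).$$

*(ii) Let the errors be standard Gaussian and let $B$ be large enough. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat H}\ \sup_{f\in\mathcal F(s,B)}\mathbb P\big(\|\widehat H-H_n\|_\infty\ge c\,n^{-1/6-s/(2s+3)}\big)>0,$$
*where the infimum is over all estimators of $H_n$.*

For example, one may take the $\varepsilon_i^*$ Gaussian with variance
$$\hat\sigma^2=\frac1{2n}\sum_{i<n}(y_{i+1}-y_i)^2.$$
If the errors have bounded fourth moments, then $\hat\sigma-\sigma=O_{\mathbb P}(n^{-1/2})$, so this bootstrap attains the minimax rate. For $s=1$ the rate is $n^{-11/30}$.

## 3. How to build confidence intervals

The lower bound in Theorem 2.2 comes from the difficulty of estimating $c_f$. It does not restrict the coverage error of confidence bounds, because the terms involving $c_f$ can be cancelled by a scaling argument.

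### 3.1. Interlaced subsamples

For $p\in\{1,2,4,8\}$ and $k\le n$ a positive multiple of $8$, let
$$T_p(k)=\sum_{e=0}^{p-1}\ \max_{0\le j\le n-k}\ \sum_{\substack{j<i\le j+k\\ i\equiv e\ (\mathrm{mod}\ p)}}y_i\ -\ \eta S_n.$$
Each of the $p$ interlaced subsamples thus chooses its own best window. Fix real weights such that
$$\sum_pw_p=1,\qquad\sum_pw_p\,p^{2/3}=0. \tag{3.1}$$
Set
$$\bar T(k)=\sum_pw_pT_p(k),\qquad Q(k)=\sum_pw_p\big(T_p(k)-\bar T(k)\big)^2,$$
and $\hat\sigma_k^2=\hat\sigma^2\{n\eta^2+k(1-2\eta)\}$. For $z\in\mathbb R$ define
$$A_z(k)=\bar T(k)-z\Big(\hat\sigma_k-\frac{Q(k)}{2\hat\sigma_k}\Big),\qquad \hat r(z)=\frac1{2n}\min\{k:\ A_z(k)\ge0\}.$$
We put $\hat r(z)=1/2$ if $\hat\sigma=0$ or if the set is empty.

**Theorem 3.1.** *Fix $z$ and weights satisfying (3.1), and let*
$$\Gamma=\sum_pw_p\big\{(\nu_2-\nu_1^2)\,p^{1/3}+\nu_1^2\,p^{4/3}\big\}.$$
*Uniformly over $f\in\mathcal F(s,B)$ and error laws in $\mathcal E(B)$,*
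$$\mathbb P\big(r_0\le\hat r(z)\big)=\Phi(z)-\tfrac12\Gamma\beta_n^2z\phi(z)+O(\rho_n),$$
*and, if $z>0$,*
$$\mathbb P\big(\hat r(-z)\le r_0\le\hat r(z)\big)=2\Phi(z)-1-\Gamma\beta_n^2z\phi(z)+O(\rho_n).$$
*Moreover, $\hat r(z)=r_n+zC_rn^{-1/2}+o_{\mathbb P}(n^{-1/2})$.*

### 3.2. Choice of the weights

Define the weights by the polynomial identity
$$w_1+w_2x+w_4x^2+w_8x^3=\prod_{j\in\{1,2,4\}}\frac{x-2^{j/3}}{1-2^{j/3}}. \tag{3.2}$$
Then (3.1) holds and $\Gamma=0$. The one-sided and two-sided coverage errors are therefore $O(\rho_n)$, which is $O(n^{-1/2})$ for $s=1$. The procedure does not use $s$, and the interval has the same first order length as the Gaussian one.

The weights (3.2) are large. A simpler choice uses only the odd and even observations, with $w_1=2^{2/3}/(2^{2/3}-1)$, $w_2=1-w_1$ and $w_4=w_8=0$. Its coverage error is $O(n^{-1/3}+\rho_n)$. These statements are asymptotic, and we make no claim about the sample size $n=100$ considered in [7].

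## 4. Proofs

The constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $s,B,\eta$ and on quantities declared fixed. We may assume that $n$ exceeds such a constant. Put
$$N=n^{2/3},\qquad m=\lfloor n^{7/10}\rfloor,\qquad \kappa_n=\sigma(2C_\mu N)^{1/2},$$
$$\ell_0=2r_0,\qquad k_0=n\ell_0,\qquad\mathcal K=\{k\in\mathbb N:|k-k_0|\le n^{3/5}\}.$$
Let $k_*$ be the largest multiple of $8$ smaller than $k_0$. The choice of $m$ ensures that
$$N^{-1/2}\le u^{-10}\qquad\text{for }1\le u\le m/N. \tag{4.1}$$
An index is *near* if it is within $9m$ of $na$ or $nb$, and *far* otherwise. A *near variable* is a function of the errors with near indices.

A block $(j,j+k]$ has start $j$ and length $k$. It is *optimal* if it attains the maximum in
$$T(k)=\max_{0\le j\le n-k}(S_{j+k}-S_j)-\eta S_n.$$
If $2nr\in(k-1,k]$, windows of half-length $r$ contain $k-1$ or $k$ design points, and every block of length $k$ occurs. Hence, when $S_n>0$,
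$$r_n=\frac{k_n-1}{2n},\qquad k_n=\min\{k\ge1:T(k)\ge0\}. \tag{4.2}$$

### 4.1. Some preliminary results

Let $\xi_j=\varepsilon_1+\dots+\varepsilon_j$. The maximal form of the Fuk–Nagaev inequality [9] states that, for fixed $q\ge1$,
$$\mathbb P\Big(\max_{j\le d}|\xi_j|>x\Big)\lesssim d\,\mathbb P(|\varepsilon_1|>x/C)+(d/x^2)^q\lesssim dx^{-3}+(d/x^2)^q. \tag{4.3}$$

We also use the one-sided case of [19, Theorem 1]. Let the $Z_i$ be i.i.d. with mean $0$ and variance $1$, and let $g$ be Lipschitz with $g(0)>0$. Then, with an absolute constant $C$,
$$\Big|\mathbb P\Big(\frac{Z_1+\dots+Z_i}{\sqrt l}<g(i/l),\ i\le l\Big)-\mathbb P\big(W<g\text{ on }[0,1]\big)\Big|\le\frac{C(1+\operatorname{Lip}g)\,\mathbb E|Z_1|^3}{\sqrt l}. \tag{4.4}$$

**Lemma 4.1.** *Let $J\subset\{1,\dots,n\}$ with $|J|\ge n/4$, let $\omega_i\in\{1-\eta,-\eta\}$, and let $|\theta|\lesssim1$. The law of*
$$L_J=\sum_{i\in J}\{\omega_i\varepsilon_i+\theta n^{-1/2}(\varepsilon_i^2-\sigma^2)\}$$
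*is within Kolmogorov distance $O(n^{-1/2})$ of $\mathcal N(0,\sigma^2\sum_J\omega_i^2)$. Consequently, if $Z\ge0$ and $(Y,Z)$ is independent of $L_J$,*
$$\mathbb P(|L_J+Y|\le Z)\lesssim(1+\mathbb EZ)\,n^{-1/2}. \tag{4.5}$$

*Proof.* Multiply the $i$-th summand by $1\{|\varepsilon_i|\le\sqrt n\}$. This changes the sum with probability $O(n^{-1/2})$. The new summand is $O(1+|\varepsilon_i|)$ and has mean $O(1/n)$. Its second moment is $\sigma^2\omega_i^2+O(n^{-1/2})$, because $\mathbb E[\varepsilon_i^4;|\varepsilon_i|\le\sqrt n]\le B\sqrt n$. The Berry–Esseen theorem gives the first claim, and conditioning on $(Y,Z)$ gives the second. □

We now describe $T(k)$ locally. Put $\psi_\ell(t)=F(t+\ell)-F(t)$, so that $\mathbb E(S_{j+k}-S_j)=n\psi_{k/n}(j/n)+O(1)$. By (F1) and (F2),
$$\max_t\psi_\ell(t)-\eta F(1)\ \text{ has the sign of }\ell-\ell_0\text{ and modulus at least }|\ell-\ell_0|/B. \tag{4.6}$$
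Let $|\ell-\ell_0|\le n^{-2/5}$. The same two conditions give, for $0\le t\le1-\ell$,
$$\psi_\ell(t)-\psi_\ell(a)\le-(t-a)^2/B+C|\ell-\ell_0|\,|t-a|. \tag{4.7}$$
Near $a$ we have $\psi_\ell''(t)=-c_f+O((|t-a|+n^{-2/5})^s)$, and $\psi'_\ell(a)=O(|\ell-\ell_0|)$. So $\psi_\ell$ is strictly concave on a fixed neighbourhood of $a$, and its maximizer there is $a_\ell=a+O(|\ell-\ell_0|)$.

For $k\in\mathcal K$, let $j_k=\lfloor na_{k/n}\rfloor$, and write
$$S_{j_k+k}-S_{j_k}-\eta S_n=\Delta(k)+L(k),$$
where $\Delta(k)$ is the mean. Then $L(k)=\sum_i\omega_i\varepsilon_i$, with $\omega_i=1-\eta$ on $(j_k,j_k+k]$ and $\omega_i=-\eta$ elsewhere. Moreover,
$$\Delta(k)=\lambda(k-k_0)+O\big(1+(k-k_0)^2/n\big),\qquad\sigma_k^2:=\operatorname{Var}L(k)=\sigma^2\{n\eta^2+k(1-2\eta)\}. \tag{4.8}$$
Define the two-sided walk and its maximum by
$$X_j=(S_{j_k+j+k}-S_{j_k+j})-(S_{j_k+k}-S_{j_k}),\quad |j|\le m,\qquad M=M(k)=\max_{|j|\le m}X_j.$$
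The centred walk $\widetilde X_j=X_j-\mathbb EX_j$ has increments $D_j=\varepsilon_{j_k+j+k}-\varepsilon_{j_k+j}$. These are symmetric, and they are i.i.d. since $2m<k$.

The increments of $\mathbb EX_j$ are $\psi'_{k/n}((j_k+j)/n)=O((|j|+1)/n)$. Thus $\mathbb EX_j$ is nondecreasing for $j\le0$ and nonincreasing for $j\ge0$, and
$$\mathbb EX_j=-\frac{c_fj^2}{2n}+O\big(\sqrt n\,\rho_n(1+|j|/N)^{2+s}\big). \tag{4.9}$$
In particular, $\mathbb EX_j\le-cj^2/n$ for $N\le|j|\le m$. The walk $X_j^\circ=\widetilde X_j-c_fj^2/(2n)$ has the same properties, and we denote its maximum by $M^\circ$.

Call a near variable $R$ *local* if $\|R\|_3\lesssim n^{1/3}$ and, for $u=1,2,4,\dots$,
$$\|R-R^{(u)}\|_3\lesssim n^{1/3}u^{-3}$$
for some near variable $R^{(u)}$ that depends only on indices within $9uN$ of $na$ or $nb$.

**Lemma 4.2.** *(i) Let $1\le u\le m/N$. With probability $1-O(u^{-15})$, every optimal block with length in $\mathcal K$ starts within $uN$ of $\lfloor na\rfloor$.*

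*(ii) There is an event $\Omega$ of probability $1-O(n^{-1/2})$ on which $S_n>0$ and, for all $k$,*
$$T(k)=n\{\max_t\psi_{k/n}(t)-\eta F(1)\}+O(n^{0.52}). \tag{4.10}$$
*On $\Omega$, for all $k\in\mathcal K$, the maximizers of $X$ lie in $[-m/2,m/2]$ and*
$$T(k)=\Delta(k)+L(k)+M(k),\qquad 0\le M(k)\le n^{0.45}.$$

*(iii) For $k\in\mathcal K$, the variables $M$ and $M^\circ$ are local, and $\|M-M^\circ\|_3\lesssim\sqrt n\,\rho_n$.*

*Proof.* (i) Let $x=u'N\ge N$, and consider a block whose start is at a distance in $(x,2x]$ from $\lfloor na\rfloor$. By (4.7), its mean sum is at least $x^2/(2Bn)$ below that of the block of the same length starting at $\lfloor na\rfloor$. If it is optimal, then some sum of at most $3x$ consecutive errors, adjacent to $\lfloor na\rfloor$ or $\lfloor nb\rfloor$, exceeds $cx^2/n$ in modulus. This event does not involve $k$. By (4.3) with $q=5$, its probability is $O(N^{-1/2}u'^{-5}+u'^{-15})$. Sum over $u'=u,2u,4u,\dots$ and use (4.1).

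(ii) Take $u=m/(4N)$ in (i). Require also that $\max_j|\xi_j|\le n^{0.52}$, and that all sums of at most $2m$ consecutive errors adjacent to $\lfloor na\rfloor$ or $\lfloor nb\rfloor$ have modulus at most $n^{0.45}/4$. By (4.3), these requirements fail with probability $O(n^{-1/2})$. They imply all the assertions.

(iii) Let $M^{(u)}$ be the maximum of $X_j$ over $|j|\le\min(uN,m)$. Then
$$0\le M-M^{(u)}\le\sum_{u'}\Big(\max_{|j|\le\min(2u'N,m)}|\widetilde X_j|-cu'^2\sqrt N\Big)_+,$$
where $u'=u,2u,\dots$ and $u'\le m/N$. Integrate the first bound in (4.3) with $q=5$. The third moment of a summand is then $O(u'N+nu'^{-9})$, which is $O(nu'^{-9})$ by (4.1). Also $\|M^{(1)}\|_3\lesssim\sqrt N$ by the inequalities of Doob and Rosenthal. So $M$ is local, and likewise $M^\circ$.

As in (i), the maximizers $\hat\jmath$ of $X$ and $\hat\jmath^\circ$ of $X^\circ$ exceed $uN$ in modulus with probability $O(u^{-15})$. By (4.9),
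$$|M-M^\circ|\lesssim\sqrt n\,\rho_n\,(1+|\hat\jmath|/N+|\hat\jmath^\circ|/N)^3,$$
and the last claim follows. □

Let $U_j=\max_{j\le i\le m}(X_i-X_j)$ and $V_j=\max_{-m\le i\le j}(X_i-X_j)$.

**Lemma 4.3.** *Let $x\ge1$, $-3m/4\le j\le m$ and $u=|j|/N$. Then*
$$\mathbb P(V_j\le x)\lesssim x(1+u)N^{-1/2}.$$
*If $j\ge N$, then also*
$$\mathbb P(V_j\le x)\lesssim xu^{-7/2}N^{-1/2}+\min\{1,x^2N^{-1}u^{-4}\}.$$
*The same bounds hold for $U_{-j}$, and with $X^\circ$ in place of $X$.*

*Proof.* Run the walk backwards from $j$ for $l=\lfloor N/(1+u)^2\rfloor$ steps. Its mean increments are $O(l^{-1/2})$. So $V_j\le x$ forces the centred backward walk to stay below $2x+Cil^{-1/2}$ at each step $i\le l$. By (4.4), this has probability $O(x/\sqrt l)$, which is the first bound.

Let $B_i$ be the centred backward walk, and let $\varkappa$ be its first passage time above $x$. Again by (4.4), $\mathbb P(\varkappa>l)\lesssim x/\sqrt l$ for all $l\le j$. Wald's identity therefore gives
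$$\mathbb E(x-B_{\varkappa\wedge j})^2=x^2+2\sigma^2\,\mathbb E(\varkappa\wedge j)\lesssim x^2+x\sqrt j.$$
If $j\ge N$, the drift from $j$ back to $0$ is nonnegative and totals at least $cu^2\sqrt N$. Hence $V_j\le x$ implies $\varkappa>j$ and $x-B_j\ge cu^2\sqrt N$. Markov's inequality gives the second bound. □

Since observations may be negative, $T$ need not be monotone. The next lemma shows that the defect has bounded mean.

**Lemma 4.4.** *Fix $\gamma>0$. For each $k\in\mathcal K$ there is a near variable $Z\ge0$ with $\mathbb EZ\lesssim1$ such that, on $\Omega$,*
$$|T(l)-T(k)-\lambda(l-k)|\le\gamma|l-k|+Z\qquad\text{for all }l\in\mathcal K.$$

*Proof.* Let $l\in\mathcal K$ and $1\le d\le2n^{3/5}$, and consider the walk associated with the length $l$. For $|j|\le m/2$ and $i=j_l+j$, put
$$\zeta_j^\pm=|\xi_{i\pm d}-\xi_i|+|\xi_{i+l\pm d}-\xi_{i+l}|.$$
Let $\hat\jmath$ be the first maximizer of the walk. Define $Z_{l,d}=\min(\zeta^+_{\hat\jmath},\zeta^-_{\hat\jmath})$ if $|\hat\jmath|\le m/2$ and this minimum exceeds $\gamma d/2$. Otherwise put $Z_{l,d}=0$.

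An optimal block of length $l$ can be turned into a block of length $l'=l\pm d$ by moving either one of its two ends. Since $f=\lambda+o(1)$ at near indices, the better of the two moves gives, on $\Omega$,
$$T(l')-T(l)-\lambda(l'-l)\ge-\gamma d-Z_{l,d}.$$
The required inequality thus holds with $Z=\sum_{l\ne k}(Z_{k,|l-k|}+Z_{l,|l-k|})$. It remains to bound $\mathbb EZ_{l,d}$ by a sequence that is summable in $d$.

Since $\int_0^\infty u\min(1,z^2u^{-4})\,du=z$, Lemma 4.3 gives, for $x,x'\ge1$,
$$\sum_{|j|\le m/2}\mathbb P(U_{j+d}\le x)\,\mathbb P(V_{j-d}\le x')\lesssim xx'. \tag{4.11}$$
Here we use the first bound for both factors when $|j|\le2N$. When $j>2N$ we use the second bound for $V_{j-d}$, and when $j<-2N$ we use it for $U_{j+d}$.

If $\hat\jmath=j$ and both $\zeta_j^\pm$ exceed $\gamma d/2$, then $U_{j+d}\le\zeta_j^++d\le C\zeta_j^+$, and similarly $V_{j-d}\le C\zeta_j^-$. The four variables $U_{j+d}$, $V_{j-d}$, $\zeta_j^+$ and $\zeta_j^-$ are independent. The last two have the law of a variable $\zeta$ that does not depend on $j$. By (4.11),
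$$\mathbb EZ_{l,d}\lesssim\mathbb E[\zeta^2;\zeta>\gamma d/2]\ \mathbb E[\zeta;\zeta>\gamma d/2].$$
By (4.3) with $q=3$, the first factor is $O(d\,\mathbb E[\varepsilon_1^2;|\varepsilon_1|>d/C]+1/d)$ and the second is $O(1/d)$. Finally,
$$\sum_{d\ge1}\big(\mathbb E[\varepsilon_1^2;|\varepsilon_1|>d/C]+d^{-2}\big)\lesssim1+\mathbb E|\varepsilon_1|^3.\qquad\square$$

The last preliminary result reduces the expansion to the computation of two moments.

**Lemma 4.5.** *Let $k\in\mathcal K$ and $L=L(k)$, and let $R$ be local. Let $\Pi$ be a sum of boundedly many products of two local variables. Let $\Xi=\theta n^{-1/2}\sum_{i\ \mathrm{far}}(\varepsilon_i^2-\sigma^2)$ with $|\theta|\lesssim1$. Then, uniformly in $x$,*
$$\mathbb P\Big(L+R+\frac\Pi{\sigma_k}+\Xi\ge-x\sigma_k\Big)=\Phi(x)+\phi(x)\Big(\frac{\mathbb ER}{\sigma_k}+\frac{\mathbb E\Pi}{\sigma_k^2}\Big)-x\phi(x)\frac{\mathbb E(R^2+2LR)}{2\sigma_k^2}+O(n^{-1/2}).$$

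*Proof.* Let $\Lambda$ be the part of $L$ with near indices, and put
$$\chi(y)=\Phi\big((y+x\sigma_k)/\|L-\Lambda\|_2\big).$$
Then $\|\chi^{(l)}\|_\infty\lesssim n^{-l/2}$ for $l\le5$. Condition on the near errors and apply Lemma 4.1. The probability equals $\mathbb E\chi(\Lambda+R+\Pi/\sigma_k)+O(n^{-1/2})$. By Taylor's formula, this is
$$\mathbb E\chi(\Lambda)+\mathbb E[\chi'(\Lambda)(R+\Pi/\sigma_k)]+\tfrac12\mathbb E[\chi''(\Lambda)R^2]+O(n^{-1/2}).$$
Indeed, the remainder is at most a constant times $n^{-3/2}\,\mathbb E(|R|^3+|R\Pi|+|\Pi|^{3/2})$.

Write $R=\sum_uR_u$, where $R_1=R^{(1)}$ and $R_u=R^{(u)}-R^{(u/2)}$ for $u=2,4,\dots$. Let $\Lambda_u$ be the part of $\Lambda$ with indices within $9uN$ of $na$ or $nb$. Then $\|R_u\|_3\lesssim n^{1/3}u^{-3}$ and $\|\Lambda_u\|_3\lesssim\sqrt{uN}$. Moreover, $\Lambda-\Lambda_u$ is independent of $(\Lambda_u,R_u)$, and $\Lambda_u$ is centred. Expanding $\chi'$ and $\chi''$ about $\Lambda-\Lambda_u$ gives
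$$\mathbb E[\chi'(\Lambda)R_u]=\mathbb E\chi'(\Lambda)\,\mathbb ER_u+\mathbb E\chi''(\Lambda)\,\mathbb E(\Lambda_uR_u)+O(n^{-1/2}u^{-2}).$$
We sum this over $u$, noting that $\mathbb E(\Lambda_uR_u)=\mathbb E(LR_u)=O(Nu^{-5/2})$.

A product of two local variables telescopes in the same way, with terms of $L^{3/2}$ norm $O(Nu^{-3})$. Hence $\mathbb E[\chi''(\Lambda)R^2]$ and $\mathbb E[\chi'(\Lambda)\Pi]/\sigma_k$ factorize, up to an error of order
$$\sum_un^{-3/2}\sqrt{uN}\,Nu^{-3}\lesssim n^{-1/2}.$$
Finally, replace the errors in $\Lambda$ one at a time by Gaussian variables. This gives
$$\mathbb E\chi^{(l)}(\Lambda)=\sigma_k^{-l}\Phi^{(l)}(x)+O(n^{-(l+1)/2}),\qquad l=0,1,2,$$
and the lemma follows. □

### 4.2. The moments of the maximum

For $t\in\mathbb R$, let $\mathsf U(t)=\sup_{r\ge0}\{W(r)-2tr-r^2\}$.

**Lemma 4.6.** *The variable $\mathsf U(t)$ has a density $p_t$ that is continuously differentiable on $[0,\infty)$, and*
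$$(1+|t|)\,p_t(x)+|p_t'(x)|\lesssim(1+|t|)^2.$$
*The right side may be multiplied by $e^{-|t|}$ if $t<0$ and $x\le t^2/2$, or if $t>0$ and $x\ge t^2/4$.*

*Proof.* The function $q(t,x)=\mathbb P(\mathsf U(t)\le x)$ is the probability that a Brownian motion started from $x$ at time $t$, with drift $2t'$ at time $t'$, never becomes negative. It is continuous, it vanishes at $x=0$, and it solves the backward equation
$$\partial_tq+2t\,\partial_xq+\tfrac12\partial_x^2q=0,\qquad x>0.$$
Put $\varrho=1/(1+|t|)$ and $\tilde q(r,y)=q(t+\varrho^2r,\varrho y)$. This function solves the same equation with drift $2\varrho(t+\varrho^2r)$, which is bounded in $C^1[0,1]$ uniformly in $t$.

The local Schauder estimates [15, Chapter IV, §10] bound $|\partial_y\tilde q|+|\partial_y^2\tilde q|$ at $(0,y)$ by a constant times the supremum of $|\tilde q|$ on $[0,1]\times[(y-1)_+,y+1]$. If $y>1$, they also apply to $1-\tilde q$. This proves the first claim.

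For the second claim we may take $|t|$ large. Note that $q$ increases in both variables. If $t<0$ and $x\le t^2/2$, the supremum of $\tilde q$ is at most
$$q(t+1,t^2/2+1)\le\mathbb P\big(W(|t|-1)+(|t|-1)^2\le t^2/2+1\big)\lesssim e^{-|t|}.$$
If $t>0$ and $x\ge t^2/4$, the supremum of $1-\tilde q$ is at most $\mathbb P(\mathsf U(t)>1)\le e^{-4t}$. □

In the rest of this subsection we rescale. Put $\delta=1/(C_\mu N)$ and $t_*=m\delta$, so that $t_*\asymp n^{1/30}$ and $\sqrt\delta\asymp t_*^{-10}$. By the definitions of $C_\mu$ and $\kappa_n$,
$$Y_j:=X_j^\circ/\kappa_n=\widetilde Y_j-(j\delta)^2,$$
where $\widetilde Y$ has i.i.d. increments $\sqrt\delta Z_j$ with $Z_j=D_j/(\sigma\sqrt2)$. The symbols $U_j$ and $V_j$ now refer to the walk $Y$. Time inversion of Brownian motion gives
$$\mathbb P\Big(\sup_{|t|\ge t_*}\{W(t)-t^2\}\ge0\Big)\le2e^{-t_*^3/2}. \tag{4.12}$$

**Lemma 4.7.** $\mathbb EM^\circ=\kappa_n\nu_1+O(1)$.

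*Proof.* We must show that $\mathbb E\max_jY_j=\nu_1+O(\sqrt\delta)$. Take all Brownian variables independent of $Y$, and put
$$g_t(x)=\mathbb E(x+\mathsf U(t))_+,\qquad e_j=\mathbb E\Big[\max_{i\le j}Y_i+g_{j\delta}(-V_j)\Big].$$
Thus $e_j$ is the expected maximum of a path that follows $Y$ up to step $j$ and is Brownian afterwards.

By (4.12), $e_{-m}=\mathbb E\sup_{t\ge-t_*}\{W(t)-t^2\}=\nu_1+O(\sqrt\delta)$. By (4.3),
$$0\le e_m-\mathbb E\max_jY_j=\mathbb E(\mathsf U(t_*)-V_m)_+\lesssim e^{-4t_*}+\mathbb P(\widetilde Y_m\ge t_*^2-1)\lesssim\sqrt\delta.$$
It remains to prove that $\sum_j|e_{j+1}-e_j|\lesssim\sqrt\delta$.

In the term with index $j$, write $t=(j+1)\delta$ and $d_j=(j\delta)^2-t^2$, so that $|d_j|\le\sqrt\delta$. Since $\mathsf U(t)\ge0$,
$$e_{j+1}=\mathbb E\Big[\max_{i\le j}Y_i+g_t\big(d_j-V_j+\sqrt\delta Z_{j+1}\big)\Big].$$
Let $e_j'$ be the same expression with a standard Gaussian variable in place of $Z_{j+1}$.

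Put $\pi(t)=(1+|t|)e^{\min(t,0)}$. By Lemma 4.6, $p_t\lesssim\pi(t)$ on $[0,2]$. The computation that gave (4.11) also gives
$$\delta\sum_j\pi(t)\,\mathbb P(V_j\le x)\lesssim x\qquad\text{for }x\ge\sqrt\delta. \tag{4.13}$$
The indices $j<-3m/4$, which Lemma 4.3 does not cover, contribute only $O(t_*^2e^{-t_*/2})$.

*Comparison of $e_j$ and $e'_j$.* Let $B(r)=W(r)-2j\delta r-r^2$. By the Markov property, we may write
$$\mathsf U(j\delta)=\max\Big\{\sup_{r\le\delta}B(r),\ B(\delta)+\mathsf U(t)\Big\},$$
with $\mathsf U(t)$ independent of $(B(r))_{r\le\delta}$. On $[0,\delta]$ we have $|B|\le\omega:=\sqrt\delta+\sup_{r\le\delta}|W(r)|$. Replacing $\mathsf U(j\delta)$ by $B(\delta)+\mathsf U(t)$ turns $e_j$ into $e_j'$. Therefore
$$0\le e_j-e_j'\le\mathbb E\big[2\omega\,1\{V_j\le\omega\}\,1\{\mathsf U(t)\le2\omega\}\big].$$
The three variables on the right are independent. By (4.13),
$$\sum_j(e_j-e'_j)\lesssim\delta^{-1}\mathbb E\omega^3+m\,\mathbb E[\omega;\omega>1]\lesssim\sqrt\delta.$$

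*Comparison of $e'_j$ and $e_{j+1}$.* Extend $p_t$ by zero on $(-\infty,0)$, so that $g_t''(x)=p_t(-x)$ almost everywhere. Let $O_j(x)$ be the oscillation of $p_t$ on $[V_j-x,V_j+x]$. Expand $g_t$ to second order about $d_j-V_j$. For an increment $z$, the remainder is at most $z^2O_j(|z|+\sqrt\delta)$. The polynomial terms have the same expectation in $e_j'$ and $e_{j+1}$. It therefore suffices to prove that
$$\delta\sum_j\mathbb EO_j(x)\lesssim x\qquad\text{for }x\ge\sqrt\delta, \tag{4.14}$$
since the total error is then $O(\delta^{-1}\delta^{3/2}(1+\mathbb E|Z_1|^3))=O(\sqrt\delta)$.

For the terms with $2<|t|<2\sqrt x$, use $O_j(x)\lesssim|t|$. Their contribution to (4.14) is $O(x)$. For all other terms, use
$$O_j(x)\le p_t(0)\,1\{V_j\le x\}+2x\sup\{|p_t'(y)|:\ y\ge0,\ |y-V_j|\le x\}.$$
The first part is handled by (4.13). The supremum is $O(1)$ when $|t|\le2$.

Suppose now that $|t|>2$ and $x\le t^2/4$. By Lemma 4.6, the supremum is always $O(t^2)$, and it is $O(t^2e^{-|t|})$ outside an exceptional event. That event is $\{V_j<t^2/2\}$ if $t>2$, and $\{V_j>t^2/4\}$ if $t<-2$.

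In the first case the exceptional event implies $\widetilde Y_j>t^2/4$, because $V_j\ge-Y_j$. In the second case it implies that the centred walk run backwards from $j$ exceeds $t^2/4+r^2$ after some rescaled time $r$. Apply (4.3) with $q=3/2$, in the second case on $[0,|t|]$ and on the successive dyadic intervals. Both probabilities are $O(|t|^{-9/2})$. Since $t^2(e^{-|t|}+|t|^{-9/2})$ is integrable over $|t|>2$, we obtain (4.14). □

**Lemma 4.8.** *Uniformly in $k\in\mathcal K$, with $L=L(k)$,*
$$\mathbb EM=\kappa_n\nu_1+O(\sqrt n\,\rho_n),\qquad\mathbb E(M^2+2LM)=\kappa_n^2\nu_2+O(n\rho_n).$$

*Proof.* By Lemmas 4.2(iii) and 4.7, it suffices to show that
$$\mathbb E(M^{\circ2}+2LM^\circ)=\kappa_n^2\nu_2+O(\sqrt n).$$

For $-m\le i\le0$, apply (4.4) to the $m-i$ steps after $i$. The rescaled boundary has Lipschitz constant $O(t_*^{3/2})$. Together with (4.12), this gives
$$\sup_x\big|\mathbb P(U_i\le x)-\mathbb P(\mathsf U(i\delta)\le x)\big|\lesssim t_*\sqrt\delta. \tag{4.15}$$

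Put $P_i=\varepsilon_{j_k+i}+\varepsilon_{j_k+i+k}$, which is uncorrelated with $D_i$. Inspection of the weights in $L$ shows that
$$L=-\tfrac12(\widetilde X_m+\widetilde X_{-m})+\big(\tfrac12-\eta\big)\sum_{-m<i\le m}P_i+L',$$
where $L'$ is centred and independent of the walk.

We first show that the $P_i$ contribute little. We have
$$\max_jY_j=Y_{i-1}+V_{i-1}+(\sqrt\delta Z_i+I_i)_+,\qquad I_i=d_{i-1}+U_i-V_{i-1}.$$
The pair $(V_{i-1},I_i)$ is independent of $(P_i,D_i)$, and $Y_{i-1}$ is uncorrelated with $P_i$. Subtract from the last term its linearization $(I_i)_++\sqrt\delta Z_i1\{I_i>0\}$, which is also uncorrelated with $P_i$. We get
$$|\mathbb E(P_iM^\circ)|\le\mathbb E\big[|P_iD_i|\,1\{|I_i|\le\sqrt\delta|Z_i|\}\big].$$
By (4.15) and Lemma 4.6, $\mathbb P(|I_i|\le x)\lesssim t_*(x+\sqrt\delta)$. To see this, condition on $V_{i-1}$ if $i\le0$. If $i\ge1$, condition on $U_i$ and use that $V_{i-1}$ has the law of $U_{1-i}$. Hence
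$$\sum_i|\mathbb E(P_iM^\circ)|\lesssim mt_*\sqrt\delta\lesssim n^{2/5}.$$

The law of $Y$ is invariant under $j\mapsto-j$. It follows that
$$\mathbb E(M^{\circ2}+2LM^\circ)=\mathbb E(M^\circ-\widetilde X_{-m})^2-\mathbb E\widetilde X_{-m}^2+O(n^{2/5})=\kappa_n^2\{\mathbb E(U_{-m}-t_*^2)^2-t_*\}+O(n^{2/5}).$$

We compare the last second moment with that of $\mathsf U(-t_*)-t_*^2$ by integrating tail probabilities. By (4.15), the range $0\le x\le t_*$ contributes $O(t_*^3\sqrt\delta)$ to the difference. For $x>t_*$, use $|U_{-m}-t_*^2|\le2\max_j|\widetilde Y_j|$ and (4.3) with $q=12$. The contribution is at most a constant times
$$\int_{t_*}^\infty x\big\{t_*\sqrt\delta\,x^{-3}+(t_*/x^2)^{12}\big\}\,dx\lesssim\sqrt\delta.$$
The Brownian variable has Gaussian tails at scale $\sqrt{t_*}$, so the same bound holds for it. The total error is $O(\kappa_n^2t_*^3\sqrt\delta)=O(n^{13/30})$.

Finally, $\mathsf U(-t_*)-t_*^2$ has the law of $\sup_{t\ge-t_*}\{W(t)-t^2\}-W(-t_*)$. By (4.12), the supremum may be replaced by $\mathcal M$. Since the maximizer $\tau$ is unique, Gaussian integration by parts gives
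$$\mathbb E[\mathcal M\,W(-t_*)]=\mathbb E\min(\tau_-,t_*)=\tfrac12\mathbb E|\tau|+O(\sqrt\delta).$$
Thus $\mathbb E(\mathsf U(-t_*)-t_*^2)^2-t_*=\nu_2+O(\sqrt\delta)$, which completes the proof. □

### 4.3. Proof of Theorem 2.1

(i) By (4.6) and (4.10), on $\Omega$ the sign of $T(l)$ is that of $l-k_0$ whenever $|l-k_0|\ge n^{3/5}/2$. Let $k\in\mathcal K$ and apply Lemma 4.4 with $\gamma=1/B\le\lambda$. On $\Omega$,
$$T(k)\ge0\ \Longrightarrow\ k_n\le k\ \Longrightarrow\ T(k)\ge-Z.$$
By (4.5), with $J$ the set of far indices,
$$\mathbb P(k_n\le k)=\mathbb P\big(\Delta(k)+L(k)+M(k)\ge0\big)+O(n^{-1/2}).$$
Put $x_k=\Delta(k)/\sigma_k$. Lemma 4.5 yields
$$\mathbb P(k_n\le k)=\Phi(x_k)+\phi(x_k)\frac{\mathbb EM}{\sigma_k}-x_k\phi(x_k)\frac{\mathbb E(M^2+2LM)}{2\sigma_k^2}+O(n^{-1/2}). \tag{4.16}$$
By Lemma 4.8, this equals $\Psi(x_k;\kappa_n/\sigma_k)+O(\rho_n)$.

For $|x|\le\log n$, take $k=\lfloor k_0+1+2\sqrt n\,C_rx\rfloor$. By (4.2), the event in (2.1) coincides on $\Omega$ with $\{k_n\le k\}$. By (4.8),
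$$x_k=x+O\big((1+x^2)n^{-1/2}\big),\qquad\kappa_n/\sigma_k=\beta_n\big\{1+O\big((1+|x|)n^{-1/2}\big)\big\}.$$
The Gaussian density absorbs the powers of $x$, so (2.1) holds for $|x|\le\log n$. Beyond this range, $\Psi$ is within $O(n^{-1/2})$ of $0$ or $1$, and monotonicity of the distribution function finishes the proof.

(ii) We have $T(k_n-1)<0\le T(k_n)$. Since $\gamma$ is arbitrary in Lemma 4.4,
$$\lambda(k_n-k_*)=-L(k_*)+o_{\mathbb P}(\sqrt n). \tag{4.17}$$
The number $n(\mu_n-r_n)$ is the first optimal start for the length $k_n-1$. By Lemma 4.2(i), it equals $na+O_{\mathbb P}(N)$.

Consider the two partial sum processes of the errors around $\lfloor na\rfloor$ and $\lfloor nb\rfloor$, on the time scale $N$ and divided by $\sigma\sqrt N$. By Donsker's theorem, they converge on compact sets to independent Brownian motions. They are asymptotically independent of $L(k_*)/\sigma_{k_*}$, because deleting $O(N)$ terms changes this variable by $o_{\mathbb P}(1)$.

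Now take the sum over the block of length $k_n-1$ starting at $\lfloor na\rfloor+\lfloor tN\rfloor$, subtract its value at $t=0$, and divide by $\sqrt N$. As $k_n-k_0=o_{\mathbb P}(N)$, this process converges to $\sqrt2\sigma W(t)-c_ft^2/2$, jointly with $L(k_*)/\sigma_{k_*}$. The limit has a unique maximizer, distributed as $C_\mu\tau$. The argmax theorem [14] and (4.17) give the claim.

(iii) By (i), a set of $O(\sqrt n)$ points of $(2n)^{-1}\mathbb Z$ carries at least half of the law of $r_n$. This law therefore has an atom of mass at least $cn^{-1/2}$, which settles the case $s=1$.

For $s<1$, take $f$ positive, continuously differentiable, symmetric about $1/2$ and increasing on $[0,1/2]$, with
$$f(a+x)=\lambda+\tfrac12c_fx-\operatorname{sign}(x)|x|^{1+s}$$
for small $|x|$. Here $c_f>0$ and $0<1-2a<\eta$, and the values of $f$ away from $a$ and $1-a$ are adjusted so that $[a,1-a]$ carries the fraction $\eta$. For $k=k_*$ we then have
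$$\mathbb EX_j=-\frac{c_fj^2}{2n}+\frac{2|j|^{2+s}}{(2+s)\,n^{1+s}}+O(1).$$
Hence $M\ge M^\circ+c|\hat\jmath^\circ|^{2+s}n^{-1-s}-C$. As in (ii), $\hat\jmath^\circ/N$ converges in law to $C_\mu\tau$. Lemma 4.7 then gives $\mathbb EM-\kappa_n\nu_1\ge c\sqrt n\,\rho_n$ for large $n$. Since $x_{k_*}=O(n^{-1/2})$, the claim follows from (4.16). □

### 4.4. Proof of Theorem 2.2

We begin with a stability property of the class. Let $f\in\mathcal F(s,B)$ and $0<s'\le s$, and let $I$ be the set of points within $1/(2B)$ of $a$ or $b$. Suppose that $g$ has a bounded Lipschitz constant and that $g'$ has a bounded $s'$-Hölder constant on $I$. Suppose also that $\|g-f\|_\infty$ and $\sup_I|g'-f'|$ are small enough. Then $g\in\mathcal F(s',B')$ for a constant $B'$. Moreover, with $G(t)=\int_0^tg$, the shorth $[a_g,b_g]$ of $g$ satisfies
$$|a_g-a|+|b_g-b|\lesssim\|G-F\|_\infty+\sup_I|g-f|. \tag{4.18}$$

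Indeed, by (4.6) the length $\ell$ of this shorth is $\ell_0+O(\|G-F\|_\infty)$. On a small fixed neighbourhood of $a$, the function $G(t+\ell)-G(t)$ has second derivative at most $-1/B$. Outside that neighbourhood it lies below its maximum by a positive constant, by (F2). Its derivative at $a$ is bounded by a constant times the right side of (4.18). These three facts give (4.18), and (F2) for $g$.

(i) Write $h=h_n$. Fix $s'$ with $3s/(2s+3)<s'<s$, and then fix a small $\alpha>0$.

The mean of $\bar y$ is $f+O(1/n)$, and $K$ is symmetric. So $\mathbb Eg_n$ has a bounded Lipschitz constant, and its derivative has a bounded $s$-Hölder constant on $I$. Furthermore,
$$\|\mathbb Eg_n-f\|_\infty\lesssim h,\qquad\|\mathbb EG_n-F\|_\infty\lesssim h^2,\qquad\sup_I|(\mathbb Eg_n-f)^{(l)}|\lesssim h^{1+s-l}\quad(l=0,1).$$

Let $e=g_n-\mathbb Eg_n$. We have $\sqrt{nh}\ge n^{1/3}$. By (4.3) and a union bound over $O(1/h)$ blocks, with probability tending to one every sum of at most $3nh$ consecutive errors is $O(n^\alpha\sqrt{nh})$. Since $(nh)^{-1/2}=h^{1+s}$, integration by parts then gives
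$$\|e^{(l)}\|_\infty\lesssim n^\alpha h^{1+s-l},\qquad l=0,1,2.$$
By interpolation, the $s'$-Hölder constant of $e'$ is $O(n^\alpha h^{s-s'})=o(1)$.

Consequently $g_n\in\mathcal F(s',B')$ with probability tending to one. By (4.18), its parameters $a$, $b$, $\lambda$ and $v$ differ from those of $f$ by $O(n^\alpha h^{1+s})$. For $\alpha$ small, this is both $o(n^{-1/6}h^s)$ and $o(n^{-1/3})$. The variances of $e'(a)$ and $e'(b)$ are $O(1/(nh^3))=O(h^{2s})$. Hence
$$c_{g_n}-c_f=O_{\mathbb P}(h^s+n^{-s'/3})=O_{\mathbb P}(h^s).$$

Apply Theorem 2.1(i) to the data, and conditionally to the bootstrap sample with the exponent $s'$. Both remainders are $o(n^{-1/6}h^s)$. The two values of $C_r$ differ by $O_{\mathbb P}(n^{-1/6}h^s+|\sigma^*-\sigma|)$, and so do the two values of $\beta_n$. On the relevant compact range, $\Psi(x/C_r;\beta)$ is Lipschitz in $(C_r,\beta)$ uniformly in $x$. This proves (i).

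(ii) Fix $f$ in some class $\mathcal F(s,B_0)$. Let $\chi$ be smooth and supported by $[-1,1]$, with $\chi'(0)=1$, and put
$$g(t)=f(t)+h^{1+s}\chi((t-a)/h).$$
By the stability property, $f$ and $g$ belong to a common class $\mathcal F(s,B)$ for large $n$, and their endpoints differ by $O(h^{1+s})$. It follows that $c_g-c_f=h^s(1+o(1))$.

By (2.1), $H_n(0)=1/2+\nu_1\phi(0)\beta_n+O(\rho_n)$. Since $\rho_n=o(n^{-1/6}h^s)$, the values of $H_n(0)$ under $f$ and $g$ differ by at least $cn^{-1/6}h^s$. The Kullback–Leibler divergence between the two laws of the data is
$$\tfrac12\sum_i(g-f)^2(i/n)\lesssim nh^{2s+3}=1.$$
The sum of the error probabilities of any test between them is therefore bounded away from zero, and Le Cam's two-point argument gives (ii). □

### 4.5. Proof of Theorem 3.1

All lengths in this proof are multiples of $8$.

*The subsamples.* Fix $p$ and a residue $e$. For $k\in\mathcal K$, form the walk with increments $y_{i+k}-y_i$, $i\equiv e\pmod p$, taking $m$ steps on each side of $j_k$. Let $M_{p,e}$ be its maximum. The mean of this walk is again unimodal at $0$, and it satisfies (4.9) with $pc_f$ in place of $c_f$. A block sum restricted to the residue class has mean $(n/p)\psi_{k/n}(j/n)+O(1)$.

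Lemmas 4.2–4.4, 4.7 and 4.8 thus apply to each residue class, with $\psi$, $\eta F(1)$ and $\lambda$ divided by $p$, and with $\kappa_n$ replaced by $\kappa_np^{-1/3}$. In the proof of Lemma 4.8, the errors from the other classes enter only $L'$.

Let $\Omega'$ be the intersection of the corresponding events $\Omega$ with $\{\sigma/2\le\hat\sigma\le2\sigma\}$. On $\Omega'$, for $k\in\mathcal K$,
$$T_p=\Delta+L+R_p,\qquad R_p=\sum_eM_{p,e}.$$
Each $R_p$ is local. Since $p$ divides $k$, its $p$ summands are independent. Hence
$$\mathbb ER_p=\kappa_n\nu_1p^{2/3}+O(\sqrt n\,\rho_n),$$
$$\mathbb E(R_p^2+2LR_p)=\kappa_n^2\big\{\nu_2\,p^{1/3}+\nu_1^2(p^{4/3}-p^{1/3})\big\}+O(n\rho_n).$$
Put $\bar R=\sum_pw_pR_p$ and $\Pi=\sum_pw_p(R_p-\bar R)^2=\sum_pw_pR_p^2-\bar R^2$. Then $Q=\Pi$ on $\Omega'$. By (3.1),
$$\mathbb E\bar R=O(\sqrt n\,\rho_n),\qquad\mathbb E(\Pi+\bar R^2+2L\bar R)=\kappa_n^2\Gamma+O(n\rho_n). \tag{4.19}$$

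*Reduction to one length.* We work on $\Omega'$. By (4.10), applied to each class, $|Q(k)|/\hat\sigma_k\lesssim n^{0.54}$ for all $k$. By (4.6) and (4.10), $A_z(k)$ therefore has the sign of $k-k_0$ when $|k-k_0|\ge n^{3/5}/2$.

On $\mathcal K$ we have $|T_p-\bar T|\lesssim n^{0.45}$, so $|Q|\lesssim n^{0.9}$ and $\hat\sigma_k-Q/(2\hat\sigma_k)>0$. In particular, $\hat r(-z)\le\hat r(z)$ for $z>0$. For $l\in\mathcal K$ we also have
$$|Q(l)-Q(k_*)|\lesssim n^{0.45}\max_p|T_p(l)-T_p(k_*)-\lambda(l-k_*)|,\qquad|\hat\sigma_l-\hat\sigma_{k_*}|\lesssim|l-k_*|/\sqrt n.$$
Lemma 4.4 then shows that, for each fixed $\gamma>0$,
$$|A_z(l)-A_z(k_*)-\lambda(l-k_*)|\le\gamma|l-k_*|+Z,\qquad l\in\mathcal K, \tag{4.20}$$
where $Z$ is a near variable with bounded mean. Taking $\gamma=1/B$, we obtain
$$A_z(k_*)\ge0\ \Longrightarrow\ \hat r(z)<r_0,\qquad\quad\hat r(z)\le r_0\ \Longrightarrow\ A_z(k_*)\ge-Z-C. \tag{4.21}$$

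*Studentization.* From now on $k=k_*$. Since $f$ is Lipschitz,
$$\hat\sigma^2-\sigma^2=\frac1n\sum_{i\le n}(\varepsilon_i^2-\sigma^2)-\frac1n\sum_{i<n}\varepsilon_i\varepsilon_{i+1}+O\Big(\frac{1+\varepsilon_1^2+\varepsilon_n^2}n+\frac1{n^2}\sum_i|\varepsilon_i|\Big).$$
Split each of the three terms at the index $n/2$. The halves have $L^{3/2}$ norms $O(n^{-1/3})$, $O(n^{-1/2})$ and $O(n^{-1})$ respectively. The first bound is the von Bahr–Esseen inequality, which also shows that the near part of the first term has norm $O(m^{2/3}/n)=O(n^{-1/2})$. In particular, $\mathbb E|\hat\sigma^2-\sigma^2|^{3/2}\lesssim n^{-1/2}$, so that $\mathbb P(\Omega')=1-O(n^{-1/2})$.

On $\Omega'$,
$$\Big|\hat\sigma-\sigma-\frac{\hat\sigma^2-\sigma^2}{2\sigma}\Big|+\frac{|\Pi|}n\,|\hat\sigma-\sigma|\lesssim|\hat\sigma^2-\sigma^2|^{3/2}+|\Pi/n|^{3/2},$$
and $\mathbb E|\Pi/n|^{3/2}\lesssim n^{-1/2}$. Define
$$\widetilde A=L+\bar R+\frac{z\Pi}{2\sigma_k}+\Xi-z\sigma_k,$$
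where $\Xi$ is as in Lemma 4.5 with $\theta=-z\sigma_k/(2\sigma^2\sqrt n)$. The preceding bounds show that, on $\Omega'$,
$$|A_z(k)-\widetilde A|+Z+C\le Z^{(0)}+Z^{(1)}+Z^{(2)}$$
for nonnegative variables $Z^{(i)}$ with bounded means. Here $Z^{(0)}$ is a near variable, $Z^{(1)}$ depends only on indices $i\le n/2+1$, and $Z^{(2)}$ only on indices $i\ge n/2$.

Each $Z^{(i)}$ is independent of at least $n/4$ far errors. So (4.5) gives $\mathbb P(|\widetilde A|\le3Z^{(i)})\lesssim n^{-1/2}$ for $i=0,1,2$. By (4.21), both $\mathbb P(\hat r(z)<r_0)$ and $\mathbb P(\hat r(z)\le r_0)$ equal $\mathbb P(\widetilde A\ge0)+O(n^{-1/2})$.

*Conclusion.* Lemma 4.5 with $x=-z$ gives
$$\mathbb P(\widetilde A\ge0)=\Phi(-z)+\phi(z)\frac{\mathbb E\bar R}{\sigma_k}+z\phi(z)\frac{\mathbb E(\Pi+\bar R^2+2L\bar R)}{2\sigma_k^2}+O(n^{-1/2}).$$
By (4.19), this is $\Phi(-z)+\frac12\Gamma\beta_n^2z\phi(z)+O(\rho_n)$, which proves the one-sided formula. The two-sided formula follows by subtraction, since $\hat r(-z)\le\hat r(z)$ on $\Omega'$.

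Finally, (4.20) with arbitrary $\gamma$ gives
$$\lambda(2n\hat r(z)-k_*)=-L(k_*)+z\sigma_{k_*}+o_{\mathbb P}(\sqrt n).$$
Comparison with (4.17) proves the last assertion. □
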